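# More Data Dulls the Razor: Sharp Learning Rates for Hyperparameters Tuned by the ELBO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large Bayesian models are often tuned by maximizing the evidence lower bound (ELBO) in place of the evidence. Harvey, Pleiss and Hughes (2026) showed that a restricted posterior covariance biases a single update of the signal-to-noise ratio (SNR). We determine what this bias does to the global optimum and to its test error in random feature regression. With a diagonal covariance, the learned SNR tends to zero as the sample size $N$ grows. The same holds for a low-rank plus diagonal covariance whose rank is any fixed fraction below one of the number of features. For data from a Matérn-$\nu$ process in dimension $D$, the test error has order $N^{-2\nu/(4\nu+D)}$, with an exact constant, whereas the evidence attains $N^{-2\nu/(2\nu+D)}$. The lower bound extends to logistic regression. A purely low-rank covariance has a phase transition: above an explicit relative rank it adapts to unknown smoothness at the optimal rate, and below that rank the SNR diverges. We also find the order of the precision rank, of the log number of importance samples, and of the temperature that restore the optimal rate.

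## 1 INTRODUCTION

The evidence selects hyperparameters by charging a model for its complexity. In Gaussian process (GP) regression the charge is the right one: tuning the prior scale by the evidence gives minimax rates over a range of unknown smoothness (Szabó et al., 2013). Variational inference replaces the evidence by the ELBO, which changes the charge and biases the hyperparameters (Turner and Sahani, 2011).

Harvey, Pleiss and Hughes (2026), henceforth HPH, identified the direction of the bias in Bayesian linear regression. After one round of variational EM, diagonal and low-rank plus diagonal (LRD) covariances give a smaller SNR than exact inference, and a low-rank (LR) covariance gives a larger one. Their theorems concern training error. They expect more data to ease the problem, and they suggest tempering, importance weighting and Rényi bounds as remedies. This leaves open how much predictive accuracy the converged solution loses, and what it takes to recover it.

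We answer both questions for the random feature model of their experiments. Each objective is reduced to one function of the SNR, whose growth determines the test error (Sec. 3). For diagonal and LRD covariances the bias worsens with more data and changes the exponent of the learning curve (Sec. 4). The LR covariance has a sharp phase transition (Sec. 5). We then find the cost of each remedy (Sec. 6). Table 1 specializes the results to a kernel used by HPH.

**Table 1:** Data from a Matérn-5/2 GP on an interval, with $R\gg N\log N$ features and rank $k\sim\kappa R$. Here $\kappa_c=1-(5/6)^6\approx0.665$, and LR uses vanishing jitter.

| Objective | Learned SNR / true SNR | Test error |
|---|---|---|
| Evidence | $\to1$ | $N^{-5/6}$ (optimal) |
| Diagonal, or LRD with $\kappa<1$ | $\asymp N^{-5/11}$ | $N^{-5/11}$ |
| LR with $\kappa>\kappa_c$ | $\to5/(5-6(1-\kappa)^{1/6})$ | $N^{-5/6}$ |
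| LR with $\kappa<\kappa_c$ | $\to\infty$ | suboptimal |

## 2 BACKGROUND

**Data.** The inputs $x_1,\dots,x_N$ are i.i.d. from $P$, and $y_i=f_0(x_i)+\varepsilon_i$ with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The function $f_0$ is fixed, bounded and nonzero. We write $\|\cdot\|$ for the norm of $L^2(P)$ and $\|\cdot\|_N$ for that of the empirical measure $P_N$. The test error of $f$ is $\|f-f_0\|^2$.

**Features.** Let $\omega_1,\dots,\omega_R$ be i.i.d. and independent of the data. Put $\varphi_\ell=\varphi(\cdot\,;\omega_\ell)$ and $\Phi_{i\ell}=\varphi_\ell(x_i)/\sqrt R$. We assume that $|\varphi|\le\sqrt2$, that $\|\varphi_1\|>0$ almost surely, and that $K(x,x')=\mathbb E\,\varphi_1(x)\varphi_1(x')$ satisfies $K(x,x)=1$. Random Fourier features meet these conditions.

Let $H$ be the reproducing kernel Hilbert space of $K$, assumed separable, with norm $|\cdot|_H$. Let $H_R$ consist of the functions $f=\sum_\ell w_\ell\varphi_\ell/\sqrt R$, with $|f|_R$ the least Euclidean norm $|w|$ of such a representation. The eigenvalues of $K$ on $L^2(P)$ are $\mu_1\ge\mu_2\ge\cdots$, and those of $\Phi\Phi^\top/N$ are $\lambda_1\ge\lambda_2\ge\cdots$.

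**Model.** As in HPH, $w\sim\mathcal N(0,I_R)$ and $y\mid w\sim\mathcal N(\sigma_f\Phi w,\sigma_n^2I_N)$. Both $\sigma_f$ and $\sigma_n$ are learned. Put
$$\rho=\sigma_f^2/\sigma_n^2,\qquad t=N\rho .$$
The SNR is $\rho\operatorname{tr}(\Phi^\top\Phi)/N=(1+o_P(1))\,t/N$. The posterior precision is $\Lambda=I+\rho\Phi^\top\Phi$.

**Smoothness.** Define
$$A(t)=\min_{f\in H}\ \|f-f_0\|^2+|f|_H^2/t .$$
We always assume $A(t)\to0$, meaning that $H$ can approximate $f_0$. Two further conditions are used where stated.

- **(R)** $A(t)\sim A_0t^{-r}$ with $A_0>0$ and $0<r<1$.
- **(E)** $\mu_j\sim c_\mu j^{-a}$ with $a>1$, and $\|g\|_\infty\le C\|g\|^{1-1/a}|g|_H^{1/a}$ for all $g\in H$.

Under (E), put $L_0=\int_0^\infty\log(1+c_\mu u^{-a})\,du$.

Consider a Matérn-$\nu$ kernel on a smooth bounded domain in $\mathbb R^D$, with a continuous input density bounded above and away from zero. Then (E) holds with $a=1+2\nu/D$, by Widom (1963) and the Gagliardo–Nirenberg inequality.

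**Well-Specified Data.** Suppose (E) holds and $f_0$ is a bounded draw from a GP with covariance $\sigma_\star^2K$. The true SNR is $\mathrm{SNR}^\star=\sigma_\star^2/\sigma^2$. Here $A(t)=\sigma_\star^2\sum_jz_j^2\mu_j/(1+t\mu_j)$ with i.i.d. standard normal $z_j$. The strong law and summation by parts give (R) almost surely, with
$$r=1-1/a,\qquad A_0=\sigma_\star^2L_0/a. \tag{1}$$

**Notation.** Limits are as $N\to\infty$. Positive constants $c,C$ may change between lines. We write $X\asymp_PY$ if $X/Y$ and $Y/X$ are both $O_P(1)$. Let $h(s)=s-1-\log s$.

## 3 ANALYZING TEST ERROR WITH THE OCCAM TERM

Let $q=\mathcal N(m,S)$, where $S$ has eigenvalues $s_i$. Then $-2\,\mathrm{ELBO}$ equals
$$N\log(2\pi\sigma_n^2)+\Big\{\frac{|y-\sigma_f\Phi m|^2}{\sigma_n^2}+|m|^2\Big\}+\Big\{\rho\operatorname{tr}(\Phi S\Phi^\top)+\sum_ih(s_i)\Big\}. \tag{2}$$
We call the infimum of the last bracket over the covariance family its *Occam term* $\Omega(t)$. Optimizing $m$ and $\sigma_n$ at fixed $t$ leaves, up to a constant,
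$$N\log F(t)+\Omega(t),\qquad F(t)=\min_{f\in H_R}\|y-f\|_N^2+|f|_R^2/t. \tag{3}$$
The minimizer $\hat f_t$ in $F(t)$ is both the variational and the exact predictive mean.

Let $\hat t$ minimize (3), to within $1$, over a search range $[0,\bar t\,]$, and put $\hat f=\hat f_{\hat t}$. For the evidence, the Occam term and the effective dimension are
$$L_N(t)=\sum_j\log(1+t\lambda_j),\qquad d_N(t)=\sum_j\frac{t\lambda_j}{1+t\lambda_j}.$$
For any of the bounds below, $\Omega-L_N$ is twice the gap to the log evidence.

Put $t_{\rm opt}=N^{a/(1+ar)}$. The *wide regime* means that (R) and (E) hold and
$$t_{\rm opt}=o(\bar t\,),\qquad \bar t\log N=o(R),\qquad \bar t^{\,1/a}\log N=o(N).$$
For well-specified data $t_{\rm opt}=N$, and a suitable $\bar t$ exists whenever $R\gg N\log N$.

We write $X(t)\simeq p(t)$ if $\sup_{t\le\bar t}\,(|X(t)-p(t)|-\delta p(t))_+=O_P(1)$ for every $\delta>0$.

**Theorem 1 (The Occam term determines the learned SNR and the test error).** *Work in the wide regime, and let $T_N\in[0,1]$ be deterministic.*

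*(a) Suppose $\Omega(t)\simeq\theta L_0t^{1/a}+T_Nt$, where $\theta\ge0$ is fixed and $\theta\ne1/a$. Then $\hat t/t_N\to1$ in probability, where $t_N$ minimizes over $(0,\bar t\,]$*
$$g(t)=NA_0t^{-r}/\sigma^2+(\theta-1/a)L_0t^{1/a}+T_Nt .$$

*(b) Suppose that with probability tending to one, for all $t\le\bar t$,*
$$\Omega(t)\ge L_N(t),\qquad cT_Nt-Ct^{1/a}\le\Omega(t)\le C(T_Nt+t^{1/a}).$$
*Then $\hat t\asymp_Pt_N:=\min\{t_{\rm opt},(N/T_N)^{1/(1+r)}\}$.*

*In both cases, $\|\hat f-f_0\|^2\asymp_Pt_N^{-r}+t_N^{1/a}/N$.*

*Proof Sketch.* Up to a constant, $N\log F$ is close to $NA/\sigma^2-d_N$. The second term is the reward for fitting noise, and $d_N\simeq L_0t^{1/a}/a$. The full proof is in App. B.1.

The error is smallest in order exactly when $t_N\asymp t_{\rm opt}$. We call the resulting order $N^{-ar/(1+ar)}$ the *optimal rate*. For Matérn kernels it is the minimax rate for smoothness $arD/2$. An objective is *adaptive* if it attains this rate for every $r$ allowed by the search range, without using $r$.

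If $T_N=0$ and $\theta>1/a$, solving $g'=0$ gives $t_N\asymp t_{\rm opt}$, so the objective is adaptive. For well-specified data, (1) then gives
$$\widehat{\mathrm{SNR}}/\mathrm{SNR}^\star\ \xrightarrow{P}\ \frac{a-1}{a\theta-1}. \tag{4}$$
The evidence has $\theta=1$ by Lemma A.3, so it is adaptive and recovers the SNR.

## 4 UNDERFITTING THAT GROWS WITH THE DATA

### 4.1 Diagonal and Low-Rank Plus Diagonal Covariances

We allow every $S=\operatorname{diag}(b)+VV^\top\succ0$ with $b\ge0$ and $V\in\mathbb R^{R\times k}$. The diagonal family is the case $k=0$.

HPH analyze the subfamily in which $k$ entries of $b$ vanish. Split the weights into these $k$ and the remaining $R-k$. Their optimal $V$ matches the posterior marginal of the first block and the conditional mean of the second. Let $b_2$ be the second block of $b$. By the chain rule for KL divergence, the last bracket of (2) becomes
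$$L_N(t)+\operatorname{tr}(\Lambda_{22}\operatorname{diag}b_2)-(R-k)-\log\det(\Lambda_{22}\operatorname{diag}b_2). \tag{5}$$
The next lemma controls the global optimum over the whole family.

**Lemma 2 (Rank $k$ removes only $k$ terms of the diagonal penalty).** *Let $U_k(t)$ be the sum of the $R-k$ smallest values of $\log(1+t\|\varphi_\ell\|_N^2/R)$. The LRD family satisfies*
$$U_k(t)\le\Omega(t)\le U_k(t)+L_N(t).$$

*Proof.* For the upper bound, place the $R-k$ shortest columns of $\Phi$ in the second block. Take $b_\ell=1/\Lambda_{\ell\ell}$ in (5) and use $\det\Lambda_{22}\ge1$.

For the lower bound, relabel so that $b_1\le\dots\le b_R$ and $s_1\le\dots\le s_R$. Weyl's inequality gives $s_i\le b_{i+k}$, so $h(s_i)\ge h(\min\{b_{i+k},1\})$. With $u_\ell=t\|\varphi_\ell\|_N^2/R$, the last bracket of (2) is therefore at least
$$\sum_{\ell>k}\big[u_\ell b_\ell+h(\min\{b_\ell,1\})\big]\ge\sum_{\ell>k}\log(1+u_\ell)\ge U_k(t).\qquad\blacksquare$$

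### 4.2 Consequent Slower Learning Rate

Let $T_\kappa>0$ be the integral over $[0,1-\kappa]$ of the quantile function of $\|\varphi_1\|^2$, so that $T_0=1$. Let $t_*$ solve $A(t_*)=t_*/N$. Then $t_*=o(N)$. Also $t_*\gtrsim\sqrt N$, because $A(t)\ge\|f_0\|^2/(1+t)$. Under (R), $t_*\sim(A_0N)^{1/(1+r)}$.

The main theorem needs neither (E) nor $R\ge N$.

**Theorem 3 (Diagonal and LRD inference drive the SNR to zero).** *Let $\bar t=\bar\rho N$ for any fixed $\bar\rho>0$. Suppose $t_*\log N=o(R)$, and use the LRD family with $k/R\to\kappa\in[0,1)$. Then $\widehat{\mathrm{SNR}}=O_P(t_*/N)=o_P(1)$. If (R) holds, then*
$$\widehat{\mathrm{SNR}}=(1+o_P(1))\Big(\frac{rA_0}{\sigma^2T_\kappa}\Big)^{\frac1{1+r}}N^{-\frac r{1+r}},$$
$$\|\hat f-f_0\|^2=(1+o_P(1))\,\frac{1-r}{r}\,\sigma^2T_\kappa\,\widehat{\mathrm{SNR}}.$$

*Proof Sketch.* By Lemma 2, $\Omega(t)\approx T_\kappa t$ near $t_*$. This dominates $d_N$, so $\hat t$ balances $NA(t)/\sigma^2$ against $T_\kappa t$. The full proof is in App. B.2.

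**Implications.** The exponent $r/(1+r)$ is below $1/2$ and strictly below the optimal exponent $ar/(1+ar)$. For well-specified Matérn data, the two exponents are $2\nu/(4\nu+D)$ and $2\nu/(2\nu+D)$. A rank of $0.99R$ improves only the constant.

The loss comes entirely from the hyperparameters, since the predictive mean is exact at each fixed $t$. It also occurs well before overparameterization. For the kernel of Table 1, $R\gg N^{6/11}\log N$ is enough.

### 4.3 Beyond the Gaussian Likelihood

Consider a likelihood $p(y\mid u)\propto\exp(yu-\psi(u))$, where $\psi''$ is continuous and $0<\psi''\le C$. Logistic regression is an example. The true natural parameter is $f_0(x_i)$, and the model uses $\sigma_f(\Phi w)_i$ with $0<\sigma_f\le\bar\sigma$.

**Theorem 4 (The slow rate does not depend on conjugacy).** *Let $R\ge N\log N$ and $k/R\to\kappa<1$. Maximize the ELBO, to within $1$, over $\sigma_f$ and LRD Gaussians. Let $\hat f$ be the variational mean of the natural parameter. Then $\hat\sigma_f^2=O_P(t_*/N)$. If (R) holds, then*
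$$N^{-r/(1+r)}=O_P\big(\|\hat f-f_0\|^2\big).$$

*Proof.* See App. B.3.

## 5 A PHASE TRANSITION IN OVERFITTING

The LR family of HPH fixes $b=0$ on the first $k$ weights and $b=\epsilon$, a small jitter, on the others.

**Theorem 5 (Low-rank inference is adaptive above a critical rank).** *Work in the wide regime, with $k/R\to\kappa\in(0,1)$ and $\epsilon\,\bar t^{\,1-1/a}\to0$. Define*
$$\kappa_c=1-(1-1/a)^a .$$

*(a) If $\kappa>\kappa_c$, LR inference is adaptive. For well-specified data,*
$$\widehat{\mathrm{SNR}}/\mathrm{SNR}^\star\ \xrightarrow{P}\ \frac{a-1}{a-1-a(1-\kappa)^{1/a}} .$$

*(b) If $\kappa<\kappa_c$, then $\hat t/\bar t\to1$ in probability. The test error has the suboptimal order $\bar t^{\,1/a}/N$.*

*Proof.* Let $\Phi_2$ contain the last $R-k$ columns of $\Phi$. Dropping a constant from (5) gives
$$\Omega(t)=L_N(t)-\log\det(I+\rho\Phi_2\Phi_2^\top)+\epsilon\rho\operatorname{tr}(\Phi_2^\top\Phi_2).$$
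The last term is at most $2\epsilon t=o(t^{1/a})$. The matrix $\Phi_2\Phi_2^\top$ is $1-k/R$ times the Gram matrix of a model with $R-k$ features. Applying Lemma A.3 to both models gives
$$\Omega(t)\simeq\theta L_0t^{1/a},\qquad\theta=1-(1-\kappa)^{1/a}.$$
We have $\theta>1/a$ exactly when $\kappa>\kappa_c$, and then Theorem 1(a) and (4) apply. If $\kappa<\kappa_c$, the function $g$ of Theorem 1 is decreasing, so $t_N=\bar t$. $\blacksquare$

**Implications.** The LR family is contained in the LRD family, so its ELBO is never tighter. For $\kappa_c<\kappa<1$ it nevertheless learns polynomially faster. What matters is how the gap varies with the SNR.

The jitter must vanish for this to happen. For fixed $\epsilon\in(0,1]$ the same formula gives $\Omega(t)\simeq\epsilon(1-\kappa)t$, and LR inference eventually underfits at the rate of Theorem 3.

## 6 THE COST OF THE REMEDIES

### 6.1 Signed Rank and Importance Weighting

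The *signed rank-$k$* family consists of all $S=\operatorname{diag}(b)+E\succ0$, where $b\ge0$ and $E$ is symmetric of rank at most $k$. It contains every Gaussian whose precision is a positive diagonal plus a rank-$k$ matrix.

Write $W=p(y,w)/q(w)$. The importance-weighted ELBO (IWELBO) is $\mathbb E\log(M^{-1}\sum_{j\le M}W_j)$, with i.i.d. draws from $q$. It is nondecreasing in $M$ (Burda et al., 2016). We optimize it over diagonal Gaussians. Its gap depends only on $t$ and $\Phi$, by translation invariance, so (3) applies. We predict with the exact mean $\hat f_{\hat t}$.

**Theorem 6 ($M$ importance samples are worth a rank of order $\log M$).** *Work in the wide regime. Put $n=k+1$ for the signed rank-$k$ family, and $n=1+\log M$ for the IWELBO. In either case,*
$$\|\hat f-f_0\|^2\asymp_P\max\Big\{N^{-\frac{ar}{1+ar}},\ (n^{a-1}N)^{-\frac r{1+r}}\Big\}.$$
*The rate is optimal if and only if $n\gtrsim N^{1/(1+ar)}$. The same holds for the subfamily with diagonal plus rank-$k$ precision.*

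*Proof Sketch.* Both Occam terms satisfy Theorem 1(b) with $T_N=n^{1-a}$. The full proof is in App. B.5.

For the kernel of Table 1, a rank of $N^{1/6}$ in the precision suffices. A rank of $0.99R$ added to the covariance does not.

### 6.2 Tempering and Rényi Bounds

The diagonal Occam term is $\Omega_{\rm D}=U_0$. Tempering the joint density at temperature $T$ multiplies the entropy by $T$ relative to the other terms. This gives $b_\ell=T/\Lambda_{\ell\ell}$ and $\Omega=T\Omega_{\rm D}$, up to a constant.

Tempering the likelihood gives the profile $(N/T)\log F+\Omega_{\rm D}$, where $t$ is defined using the effective noise variance $T\sigma_n^2$. Both schemes therefore lead to (3) with $\Omega=T\Omega_{\rm D}$.

**Theorem 7 (No temperature schedule is adaptive, but two other corrections are).** *Work in the wide regime with diagonal Gaussians.*

*(a) A deterministic temperature $T_N\in(0,1]$ attains the optimal rate if and only if*
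$$T_N\asymp N^{-(a-1)/(1+ar)}.$$
*A given schedule is therefore optimal for at most one value of $r$.*

*(b) For fixed $\beta\in(0,1)$, the Rényi bound $\beta^{-1}\log\mathbb E_qW^\beta$ of Li and Turner (2016) is adaptive. It satisfies (4) with $\theta=\beta^{1/a-1}$.*

*(c) Replacing $\Omega_{\rm D}$ by $C_0\Omega_{\rm D}^{1/a}$ is adaptive for every $C_0>L_0/a$. For well-specified data it recovers the SNR when $C_0=L_0$.*

*Proof.* Since $\bar t=o(R)$, we have $\Omega_{\rm D}(t)=(1+o_P(1))t$ uniformly.

For (a), apply Theorem 1(a) with $\theta=0$. The equation $g'=0$ reads
$$T_N=rNA_0t^{-1-r}/\sigma^2+L_0a^{-2}t^{1/a-1}.$$
The right side is decreasing, and both of its terms have order $t_{\rm opt}^{1/a-1}$ at $t_{\rm opt}$. Hence $t_N\asymp t_{\rm opt}$ exactly when $T_N\asymp t_{\rm opt}^{1/a-1}$.

For (b), App. B.4 shows that $\Omega(t)\simeq\beta^{1/a-1}L_0t^{1/a}$. For (c), apply Theorem 1(a) with $\theta=C_0/L_0$. $\blacksquare$

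Correction (c) costs no more than the diagonal ELBO. For adaptivity it needs the kernel's exponent $a$ and an upper bound on $L_0$, but nothing about $f_0$.

## 7 DISCUSSION AND RELATED WORK

**Why do HPH see an improvement with more data?** Their experiment holds $R=100$ fixed, whereas Theorem 3 lets the feature space grow. Lee and Deb (2026) prove consistency of mean-field empirical Bayes for $R=o(N)$ when the design has independent entries. Theorem 3 shows that the learned SNR can vanish for kernel features even when $R=o(N)$.

**What was known about rates?** Szabó et al. (2013) analyze evidence-based scaling in the white noise model. Our case $\theta=1$ is a random feature counterpart of their result. Burt et al. (2020) and Nieman et al. (2023) find how many inducing variables a sparse GP needs, and Nieman and Szabó (2025) treat adaptation in that setting. Inducing variables also restrict the mean, whereas here the mean is free. Our linear Occam term is a weight-space analogue of the trace term of Titsias (2009).

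**What was known about the remedies?** Bhatia et al. (2022) study rank against computation for low-rank precisions with a fixed posterior. Daudel et al. (2023) show that importance-weighted bounds can need exponentially many samples in high dimension. Zhang and Randrianarisoa (2026) study tempering in wide linear networks, and Odgers et al. (2026) study the excess predictive variance of mean-field inference. These works do not give learning rates for tuned hyperparameters.

**Does learning more hyperparameters help?** For diagonal and LRD families, a learned isotropic prior variance can be absorbed into $\sigma_f$. Choosing from a fixed finite list of lengthscales does not help either, since Theorem 3 applies to each.

**Which proof ideas are borrowed?** Monotonicity of shrinkage factors is the idea behind ordered linear smoothers (Kneip, 1994). Regularized operator concentration for random features follows Bach (2017) and Rudi and Rosasco (2017). The embedding in (E) is used by Steinwart et al. (2009). The IWELBO estimates use standard fractional moment and Gaussian small-ball arguments.

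## 8 CONCLUSION

In random feature models, the covariance family can determine the exponent of the learning curve even when the predictive mean is exact. An Occam term proportional to the SNR underfits by a polynomial factor. An Occam term proportional to that of the evidence is adaptive, provided it outweighs the reward for fitting noise.

**Limitations.** (1) The results are asymptotic and hold for each fixed $f_0$. Sharp rates require (R), which excludes functions in $H$ and draws from the RBF kernel. For those, we prove only that the diagonal and LRD SNRs vanish. (2) We verify (E) for bounded input domains, whereas HPH use Gaussian inputs. Theorems 3 and 4 do not need (E). (3) We do not treat $\kappa=\kappa_c$, continuously learned lengthscales, or learned features.

# Appendix

## A PRELIMINARY LEMMAS

"With high probability" means with probability tending to one.

### A.1 Noise

Define the noiseless fit
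$$A_N(t)=\min_{f\in H_R}\|f-f_0\|_N^2+|f|_R^2/t,$$
with minimizer $\bar f_t$. It is nonincreasing in $t$ and at most $\|f_0\|_\infty^2$.

Condition on $\Phi$ and the inputs. Let $f_j$ and $e_j$ be the coordinates of $(f_0(x_i))_i$ and $\varepsilon$ in an eigenbasis of $\Phi\Phi^\top$. The $e_j$ are i.i.d. $\mathcal N(0,\sigma^2)$. Put $p_j=t\lambda_j/(1+t\lambda_j)$.

**Lemma A.1.** *For every $\delta>0$, uniformly in $t\ge0$,*
$$\big|NF-|\varepsilon|^2-NA_N+\sigma^2d_N\big|\le\delta(NA_N+d_N)+O_P(1).$$
*Also $|\sum_jp_j^i(e_j^2-\sigma^2)|\le\delta\sum_jp_j^i+O_P(1)$ for $i=1,2$.*

*Proof.* We have $NF=\sum_j(1-p_j)(f_j+e_j)^2$ and $NA_N=\sum_j(1-p_j)f_j^2$.

By summation by parts, a sum with nonincreasing weights in $[0,1]$ is at most the largest initial partial sum, counting the empty sum. Apply this with weights $p_j^i$ to the terms $\pm(e_j^2-\sigma^2)-\delta$. The resulting bound does not involve $t$. It is the maximum of a random walk with negative drift, so it is $O_P(1)$.

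The weights $1-p_j$ are nondecreasing. Apply the same argument in reverse order to the terms $\pm2f_je_j-\delta f_j^2$. Their partial sums are values of a Brownian motion with a fixed negative drift, whose supremum is finite. Expanding the square completes the proof. $\blacksquare$

Minimizing (3) is the same as minimizing
$$G(t)=N\log\big(NF(t)/|\varepsilon|^2\big)+\Omega(t).$$
Suppose $d_N(\bar t\,)=o_P(N)$. For bounded $u\ge0$ and $0\le v<1$, we have $cu-v/(1-v)\le\log(1+u-v)\le u$. Lemma A.1 therefore gives, uniformly on $[0,\bar t\,]$ and for every $\delta>0$,
$$cNA_N-(1+\delta)d_N+\Omega-O_P(1)\ \le\ G\ \le\ CNA_N+\Omega+O_P(1). \tag{6}$$
On any range where $A_N=o_P(1)$ uniformly, the logarithm can be linearized:
$$\big|G-(NA_N/\sigma^2-d_N+\Omega)\big|\le\delta(NA_N+d_N)+O_P(1). \tag{7}$$
Finally, $\xi_t=\hat f_t-\bar f_t$ is the ridge fit to $\varepsilon$, so
$$N\|\xi_t\|_N^2=\sum_jp_j^2e_j^2,\qquad N\big(\|\xi_t\|_N^2+|\xi_t|_R^2/t\big)=\sum_jp_je_j^2. \tag{8}$$

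### A.2 From Samples and Features to the Kernel

We use the following consequence of the operator Bernstein inequality (Minsker, 2017). Let $z_1,\dots,z_n$ be i.i.d. in a separable Hilbert space, with $|z_i|^2\le B$, $B\ge1$ and $\mathbb E\,z_i\otimes z_i\preceq I$. If $B\log(2B)=o(n)$, then $n^{-1}\sum_iz_i\otimes z_i$ differs from its mean by $o_P(1)$ in operator norm, uniformly over such laws.

Let $\gamma$ satisfy $\|g\|_\infty\le C\|g\|^{1-\gamma}|g|_H^\gamma$ on $H$. We may always take $\gamma=1$, and under (E) we take $\gamma=1/a$. For every $t>0$,
$$\|g\|_\infty^2\le Ct^\gamma\big(\|g\|^2+|g|_H^2/t\big). \tag{9}$$

**Lemma A.2.** *Let $t_N\to\infty$ grow at most polynomially, with $t_N\log N=o(R)$. There is a sequence $\eta\to0$ such that, with high probability:*

*(a) Each $f\in H_R$ has a "twin" $g\in H$ satisfying*
$$|g|_H\le(1+\eta)|f|_R,\qquad\|f-g\|+\|f-g\|_N\le\eta|f|_R/\sqrt{t_N}.$$
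*The same holds with $H$ and $H_R$ exchanged.*

*If also $t_N^\gamma\log N=o(N)$, then:*

*(b) $\big|\|f\|_N-\|f\|\big|\le\eta(\|f\|+|f|_R/\sqrt{t_N})$ on $H_R$, and likewise on $H$.*

*(c) $|\lambda_j-\mu_j|\le\eta(\mu_j+1/t_N)$ for all $j$, where $\lambda_j=0$ for $j>N$.*

*Proof.* Choose $\tau$ with $\tau/t_N\to\infty$ so slowly that $\tau$ satisfies the same growth conditions.

Condition on the inputs, and view each function as an element of $L^2(P)\oplus L^2(P_N)$. Let $\mathcal K=\mathbb E\,\varphi_1\otimes\varphi_1$, and let $\mathcal K_R$ be the corresponding average over the $R$ features. Bernstein's inequality for $z_\ell=(\mathcal K+1/\tau)^{-1/2}\varphi_\ell$, with $B=4\tau$, gives
$$(1-o_P(1))(\mathcal K+1/\tau)\preceq\mathcal K_R+1/\tau\preceq(1+o_P(1))(\mathcal K+1/\tau). \tag{10}$$
We also have
$$\langle f,(\mathcal K+1/\tau)^{-1}f\rangle=\min_{g\in H}\ |g|_H^2+\tau\big(\|f-g\|^2+\|f-g\|_N^2\big).$$
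The same expression for $\mathcal K_R$ is at most $|f|_R^2$. Together with (10), this proves (a). The other direction is symmetric.

Next, give $H$ the squared norm $\|g\|^2+|g|_H^2/\tau$. Apply Bernstein's inequality to the evaluation functionals, for which $B=C\tau^\gamma$ by (9). Uniformly in $g\in H$,
$$\big|\|g\|_N^2-\|g\|^2\big|\le o_P(1)\big(\|g\|^2+|g|_H^2/\tau\big). \tag{11}$$
This proves (b) on $H$, and twins transfer it to $H_R$.

Let $\mathbf K=(K(x_i,x_j))_{ij}/N$. By the min-max principle, (11) compares the eigenvalues of $\mathbf K$ with the $\mu_j$. Compressing (10) to $L^2(P_N)$ compares them with the $\lambda_j$. This proves (c). $\blacksquare$

**Lemma A.3.** *For every $J$, $\mathbb E\sum_{j>J}\lambda_j\le\sum_{j>J}\mu_j$. Consequently $d_N(t_N)\le L_N(t_N)=o_P(t_N)$ whenever $t_N\to\infty$.*

*In the wide regime, with high probability:*

- *$\lambda_j=(1+o(1))\mu_j$ uniformly for $j\le C\bar t^{\,1/a}$, for any fixed $C$;*
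- *$\sum_{j>J}\lambda_j\le CJ^{1-a}$ for all $1\le J\le R^{1/a}$;*
- *$L_N(t)\asymp t^{1/a}$ uniformly on $[1,\bar t\,]$.*

*Moreover, $L_N(t)\simeq L_0t^{1/a}$ and $d_N(t)\simeq L_0t^{1/a}/a$.*

*Proof.* Let $K_{>J}$ be the reproducing kernel of the orthogonal complement in $H$ of the first $J$ eigenfunctions. The eigenvalues of $\mathbf K$ after the $J$th sum to at most $N^{-1}\sum_iK_{>J}(x_i,x_i)$. This average has mean $\sum_{j>J}\mu_j$. Under (E) it is at most $C\mu_{J+1}^{1-1/a}\le CJ^{1-a}$, because $\|g\|^2\le\mu_{J+1}|g|_H^2$ on that complement.

Let $\Pi$ project off the top $J$ eigenvectors of $\mathbf K$. Then $\sum_{j>J}\lambda_j\le\operatorname{tr}(\Pi\Phi\Phi^\top)/N$. Given the inputs, the right side is an average of $R$ i.i.d. variables in $[0,2]$ with mean $\operatorname{tr}(\Pi\mathbf K)$. This proves the expectation bound. The first consequence follows from $L_N(t)\le J\log(1+2t)+t\sum_{j>J}\lambda_j$.

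Under (E), Chebyshev's inequality shows that the average exceeds $2CJ^{1-a}$ with probability $O(J^{a-1}/R)$. A union bound over dyadic $J\le R^{1/a}$ proves the tail estimate. The individual eigenvalues are controlled by Lemma A.2(c) at scale $\bar t$.

Finally, split $L_N$ and $d_N$ at $J=\lceil C_1t^{1/a}\rceil$. The tails are at most $CC_1^{1-a}t^{1/a}$, where $C_1$ is arbitrarily large. The heads are asymptotic to Riemann sums. Integration by parts gives $\int_0^\infty c_\mu/(c_\mu+u^a)\,du=L_0/a$. $\blacksquare$

In particular, $d_N(\bar t\,)=o_P(N)$ both in the wide regime and in Theorem 3, so (6) and (7) apply.

**Lemma A.4.** *Let $t_N$ satisfy the conditions of Lemma A.2(a).*

*(a) There is $f^\circ\in H_R$ with*
$$\|f^\circ-f_0\|^2+\|f^\circ-f_0\|_N^2+|f^\circ|_R^2/t_N=O_P(A(t_N)).$$

*(b) Under (R), every random $f\in H_R$ with $|f|_R^2=O_P(t_N^{1-r})$ satisfies $t_N^{-r}=O_P(\|f-f_0\|^2)$.*

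*(c) Assume (R), $t_N^\gamma\log N=o(N)$ and $t_N^{r+\gamma(1-r)}=o(N)$. Uniformly for $t/t_N$ in compact subsets of $(0,\infty)$,*
$$A_N(t)=(1+o_P(1))A(t),\qquad\|\bar f_t-f_0\|^2=(1-r+o_P(1))A(t).$$

*Proof.* Let $Q_t(g)=\|g-f_0\|^2+|g|_H^2/t$, with minimizer $f_t\in H$. Then
$$Q_t(g)=A(t)+\|g-f_t\|^2+|g-f_t|_H^2/t. \tag{12}$$

For (a), take the twin of $f_{t_N}$ and use Markov's inequality for the empirical norm.

For (b), evaluate $Q_{ut_N}$ at the twin of $f$:
$$A(ut_N)\le2\|f-f_0\|^2+(2\eta^2+2/u)|f|_R^2/t_N.$$
The left side is asymptotic to $A_0u^{-r}t_N^{-r}$. Since $r<1$, a large fixed $u$ makes the last term less than half of this with probability as close to one as desired.

For (c), put $v=f_{t_N}-f_0$. Since $|f_t|_H^2\le tA(t)$ and $\|f_t\|\le\|f_0\|$, we have $\|v\|_\infty^2\le Ct_N^{\gamma(1-r)}$. Hence
$$\operatorname{Var}\|v\|_N^2\le\|v\|_\infty^2A(t_N)/N=o(A(t_N)^2).$$
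Give $H$ the squared norm $\|g\|^2+|g|_H^2/t_N$. The functional $g\mapsto\langle v,g\rangle_N-\langle v,g\rangle$ is a centered i.i.d. average. By (9), its expected squared norm is at most $Ct_N^\gamma\|v\|^2/N=o(A(t_N))$.

Write $g-f_0=v+(g-f_{t_N})$. These two estimates, (11) and (12) give
$$\big|\|g-f_0\|_N^2-\|g-f_0\|^2\big|\le o_P(1)\,Q_t(g),$$
uniformly over $g\in H$ and the stated range of $t$.

Passing to a twin increases the empirical objective by a factor of at most $1+o(1)$. Therefore $A_N(t)=(1+o_P(1))A(t)$, and the twin $g$ of $\bar f_t$ has $Q_t(g)\le(1+o_P(1))A(t)$. By (12), $\|\bar f_t-f_t\|^2=o_P(A(t))$.

In the eigenbasis of $K$, one sees that $tA(t)$ is concave with derivative $\|f_t-f_0\|^2$. Concavity and (R) make this derivative asymptotic to $(1-r)A(t)$. $\blacksquare$

Part (c) applies to $t_N=t_*$ with $\gamma=1$. In the wide regime, it applies to every diverging $t_N=O(t_{\rm opt})$, because $t_{\rm opt}^{r+1/a}=N$.

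## B PROOFS OF KEY RESULTS

### B.1 Proof of Theorem 1

We may pass to subsequences. In particular, we assume that either $t_N=O(t_{\rm opt})$ or $t_N/t_{\rm opt}\to\infty$. Put
$$Z_N=Nt_N^{-r}+t_N^{1/a}+T_Nt_N\to\infty.$$

**Part (a).** The function $t^{1-1/a}g'(t)$ is strictly increasing, so $t_N$ is unique. It tends to infinity because $g'$ is eventually negative on each bounded interval. Along a subsequence, $\bar t/t_N\to\bar u\in[1,\infty]$ and
$$g(ut_N)/Z_N\to g_\infty(u)=c_1u^{-r}+c_2u^{1/a}+c_3u,$$
where $c_1,c_3\ge0$ and the coefficients are not all zero.

The point $u=1$ minimizes $g_\infty$ on $(0,\bar u]$. It is the only minimizer, because $u^{1-1/a}g_\infty'(u)$ is strictly increasing or a nonzero constant. It follows that:

- if $c_1=0$, then $g_\infty(1)<0$;
- if $\bar u=\infty$, then $c_2>0$ or $c_3>0$.

By (7) and Lemmas A.3 and A.4(c), $G(ut_N)/Z_N\to g_\infty(u)$ in probability, locally uniformly over admissible $u>0$. When $t_N/t_{\rm opt}\to\infty$, we have $c_1=0$, and in place of Lemma A.4(c) we use $NA_N(ut_N)\le NA_N(t_{\rm opt})=o_P(Z_N)$.

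For $u\le u_0$, inequality (6) and monotonicity give
$$G(ut_N)/Z_N\ge c\,c_1u_0^{-r}-Cu_0^{1/a}-o_P(1).$$
For small $u_0$ this exceeds $g_\infty(1)$, whether or not $c_1=0$.

If $\bar u=\infty$ and $c_3>0$, (6) gives the lower bound $c_3u/2-Cu^{1/a}-o_P(1)$. If instead $c_2>0$, it gives $c_2u^{1/a}/2-o_P(1)$. Either bound excludes large $u$. Thus $\hat t/t_N\to1$.

**Part (b).** Here $Z_N\asymp Nt_N^{-r}\asymp t_N^{1/a}+T_Nt_N$, and (6) gives $G(t_N)=O_P(Z_N)$.

Take a convex combination of the two lower bounds on $\Omega$, with almost all of the weight on $L_N$. Since $a>1$, Lemma A.3 gives, for small $\delta$,
$$\Omega(t)-(1+\delta)d_N(t)\ge c(t^{1/a}+T_Nt)-O_P(1).$$
By (6),
$$NA_N(\hat t)+\hat t^{\,1/a}+T_N\hat t=O_P(Z_N).$$
The last two terms give $\hat t=O_P(t_N)$. The first gives $t_N=O_P(\hat t)$, by Lemma A.4(c) and monotonicity of $A_N$.

**Test error.** Equation (8) and Lemmas A.1, A.2(b) and A.3 give
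$$\|\xi_{\hat t}\|^2\asymp_Pt_N^{1/a}/N,\qquad|\xi_{\hat t}|_R^2/t_N=O_P(t_N^{1/a}/N).$$

Suppose $t_N=O(t_{\rm opt})$. Lemma A.4(c) bounds the total error by $O_P(t_N^{-r})$. Also $|\hat f|_R^2=O_P(t_N^{1-r})$, so Lemma A.4(b) gives the matching lower bound.

Suppose $t_N/t_{\rm opt}\to\infty$. Then $A_N(\hat t)=O_P(t_{\rm opt}^{-r})$. Take $f^\circ$ from Lemma A.4(a) at scale $t_{\rm opt}$, and apply Lemma A.2(b) at scale $t_N$ to $\bar f_{\hat t}-f^\circ$. This gives
$$\|\bar f_{\hat t}-f_0\|^2=O_P(t_{\rm opt}^{-r})=o_P(t_N^{1/a}/N).$$
So $\xi_{\hat t}$ determines the order of the error. $\blacksquare$

### B.2 Proof of Theorem 3

The sum of the $R-k$ smallest values of $\|\varphi_\ell\|_N^2/R$ converges in probability to $T_\kappa$. This follows from the law of large numbers for trimmed sums and $\mathbb E\big|\|\varphi_\ell\|_N^2-\|\varphi_\ell\|^2\big|\le2/\sqrt N$.

Each squared norm is at most $2$. With high probability, at least $cR$ of these $R-k$ squared norms therefore exceed $c$. Lemma 2 and the choice $S=I$ give
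$$cR\log(1+ct/R)\le\Omega(t)\le2t\qquad\text{for all }t. \tag{13}$$

Fix $\zeta>0$. By Lemma A.3, a large fixed $J$ ensures, with probability as close to one as desired, that $d_N(t)\le J+\min\{R,\zeta t\}$ for all $t$. Moreover,
$$\sup_{u>0}\frac{\min\{1,\zeta u\}}{\log(1+cu)}\to0\quad\text{as }\zeta\to0.$$
Hence $d_N\le\Omega/4+O_P(1)$ uniformly in $t$.

By (6) and Lemma A.4(a), $G(t_*)=O_P(t_*)$. The lower bound in (6) now yields
$$NA_N(\hat t)+\Omega(\hat t)=O_P(t_*). \tag{14}$$
Since $t_*=o(R)$, (13) gives $\hat t=O_P(t_*)$. This is the first claim.

Now assume (R). Then (14), Lemma A.4(c) and monotonicity also give $t_*=O_P(\hat t)$. By Lemmas 2 and A.3, $\Omega(ut_*)/t_*\to T_\kappa u$ and $d_N(ut_*)/t_*\to0$. Thus (7) gives, locally uniformly in probability,
$$G(ut_*)/t_*\to u^{-r}/\sigma^2+T_\kappa u.$$
The unique minimizer of the limit is $(r/(\sigma^2T_\kappa))^{1/(1+r)}$. This proves the formula for the SNR.

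By (8) and Lemmas A.1 and A.2(b), $\|\xi_{\hat t}\|^2=o_P(t_*/N)$. Lemma A.4(c) then gives $\|\hat f-f_0\|^2=(1-r+o_P(1))A(\hat t)$. Finally, the formula for the minimizer gives $A(\hat t)=(1+o_P(1))\sigma^2T_\kappa\hat t/(rN)$. $\blacksquare$

### B.3 Proof of Theorem 4

Put $\Delta=t_*/N$, so that $N^{-1/2}\lesssim\Delta\to0$. Let $\varepsilon_i=y_i-\psi'(f_0(x_i))$. Given the inputs, these variables are independent and centered, with bounded variance.

Write $f$ for the variational mean and $v_i=\sigma_f^2(\Phi S\Phi^\top)_{ii}$. Up to a term that depends only on the data, $-\mathrm{ELBO}/N$ equals
$$\mathcal B(f)-\langle\varepsilon,f-f_0\rangle_N+\Gamma+\frac{|m|^2+\sum_ih(s_i)}{2N}. \tag{15}$$
Here $\mathcal B(f)$ is the average Bregman divergence of $\psi$ between $f(x_i)$ and $f_0(x_i)$. With $z$ standard normal,
$$\Gamma=\frac1N\sum_i\big[\mathbb E\psi(f(x_i)+\sqrt{v_i}z)-\psi(f(x_i))\big]\ge0.$$

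**A comparison point.** Take $\sigma_f^2=\Delta$, $S=I$ and $f=f^\circ$ from Lemma A.4(a) at scale $t_*$. The noise term is $O_P(\sqrt{\Delta/N})$. Since $\psi''\le C$, the value of (15) is $O_P(\Delta)$.

**The noise term.** Let $\mathcal H(g)=N^{-1}\sum_i\min\{g(x_i)^2,|g(x_i)|\}$. Convexity and boundedness of $f_0$ give $\mathcal B(f)\ge c\mathcal H(f-f_0)$. Also $\mathcal H(g+g')\le4\mathcal H(g)+4\mathcal H(g')$.

Let $\mathsf S_t$ be the ridge smoothing matrix, which has eigenvalues $p_j$. For $g\in H_R$, Cauchy–Schwarz gives
$$\langle\varepsilon,g\rangle_N^2\le\frac{\varepsilon^\top\mathsf S_t\varepsilon}{N}\big(\|g\|_N^2+|g|_R^2/t\big).$$
Take $t=\sqrt N$. The quadratic form has conditional mean at most $Cd_N(t)$, so it is $o_P(\sqrt N)$ by Lemma A.3. Since $\|g\|_\infty\le\sqrt2|g|_R$, we have $\|g\|_N^2\le(1+\sqrt2|g|_R)\mathcal H(g)$. Uniformly in $g$, it follows that
$$|\langle\varepsilon,g\rangle_N|\le o_P(1)\big[\mathcal H(g)+(1+|g|_R)/\sqrt N\big].$$

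Apply this to $g=\hat f-f^\circ$. We have $|f^\circ|_R/\sqrt N=O_P(\Delta)$ and $|\hat f|_R/\sqrt N\le\hat\sigma_f^2+|m|^2/N$. At the fitted parameters, comparison with $f^\circ$ therefore gives
$$\mathcal H(\hat f-f_0)+\Gamma+\frac{|m|^2+\sum_ih(s_i)}N\le O_P(\Delta)+o_P(1)\hat\sigma_f^2. \tag{16}$$

**The variance term.** The right side of (16) is $o_P(1)$, because $\hat\sigma_f\le\bar\sigma$. Thus $|\hat f(x_i)|\le\|f_0\|_\infty+1$ for all but $o_P(N)$ indices. By Weyl's inequality, at most $k+\sum_ih(s_i)/h(1/2)=k+o_P(R)$ entries of $b$ are below $1/2$.

Define
$$v_i'=\tfrac12\hat\sigma_f^2\sum_{\ell:\,b_\ell\ge1/2}\Phi_{i\ell}^2\le\min\{v_i,\hat\sigma_f^2\}.$$
As in App. B.2, the average of the $v_i'$ is at least $(T_\kappa/2-o_P(1))\hat\sigma_f^2$. Each summand of $\Gamma$ is increasing in the variance, and is at least $cv_i'$ when $\hat f(x_i)$ is bounded. Hence $\Gamma\ge c\hat\sigma_f^2$ with high probability.

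Now (16) gives $\hat\sigma_f^2+|m|^2/N=O_P(\Delta)$. Under (R),
$$|\hat f|_R^2\le\hat\sigma_f^2|m|^2=O_P(N\Delta^2)=O_P(t_*^{1-r}),$$
and Lemma A.4(b) completes the proof. $\blacksquare$

### B.4 The Occam Term of the Rényi Bound

Call this term $\Omega_\beta$. Gaussian integration shows that the best mean is the posterior mean. For $S=\operatorname{diag}(b)$, the remaining cost is
$$\beta^{-1}\big[\log\det(\beta\Lambda+(1-\beta)S^{-1})+(1-\beta)\log\det S\big].$$
With $u_\ell=b_\ell/(1-\beta+\beta b_\ell)$, the bracket equals
$$\sum_\ell\big[\log(1-\beta+\beta b_\ell)-\beta\log b_\ell\big]+\log\det\big(I+\beta\rho\Phi\operatorname{diag}(u)\Phi^\top\big).$$

Every summand is nonnegative, by concavity of the logarithm. Fix $\eta\in(0,1)$.

- If $b_\ell\ge1-\eta$, then $u_\ell\ge1-\eta$.
- If $b_\ell<1-\eta$, strong concavity on $(0,1]$ makes the summand at least $\beta(1-\beta)\eta^2/2$. Raising $u_\ell$ to $1-\eta$, if necessary, increases the log determinant by at most $2\beta t/R$.

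Suppose $4t/R\le(1-\beta)\eta^2$. The summands then pay for all of these increases, so the bracket is at least $L_N((1-\eta)\beta t)$. Using concavity of $L_N$, and $S=I$ for the upper bound, we obtain
$$(1-\eta)L_N(\beta t)/\beta\le\Omega_\beta(t)\le L_N(\beta t)/\beta. \tag{17}$$
For fixed $\beta$, Lemma A.3 now gives $\Omega_\beta(t)\simeq\beta^{1/a-1}L_0t^{1/a}$. $\blacksquare$

### B.5 Proof of Theorem 6

Both objectives are lower bounds on the log evidence, so $\Omega\ge L_N$. We verify the other bounds of Theorem 1(b), with $T_N=n^{1-a}$, on the event of Lemma A.3. The lower bound is trivial when $t\le Cn^a$, since then $T_Nt\le C't^{1/a}$.

**Signed rank, upper bound.** Let $J=\min\{k,\lceil t^{1/a}\rceil\}$. Take $S^{-1}$ to be $I$ plus the best rank-$J$ approximation of $\rho\Phi^\top\Phi$. This gives
$$\Omega(t)\le L_N(t)+t\sum_{j>J}\lambda_j\le C(t^{1/a}+tn^{1-a}).$$
This choice belongs to the precision subfamily.

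**Signed rank, lower bound.** Let $t\ge n^a$, and let $S=\operatorname{diag}(b)+E$ have cost $Z$ in the last bracket of (2). Put $\mathcal I=\{\ell:b_\ell<1/2\}$. By Weyl's inequality, $|\mathcal I|\le k+Z/h(1/2)$.

Let $\Pi$ project onto the null space of $\Phi E\Phi^\top$, which has codimension at most $k$. Then
$$Z\ge\rho\operatorname{tr}\big(\Pi\Phi\operatorname{diag}(b)\Phi^\top\big)\ge\frac t2\sum_{j>k}\lambda_j-\frac tR|\mathcal I|.$$
Now $\sum_{j>k}\lambda_j\ge n\lambda_{2n}\ge cn^{1-a}$. Since $t/R=o(1)$ and $k\le t^{1/a}$, rearranging gives $Z\ge ctn^{1-a}-Ct^{1/a}$.

**IWELBO, lower bound.** For $0<\beta<1$, we have $(\sum_jW_j)^\beta\le\sum_jW_j^\beta$. Jensen's inequality gives
$$\mathbb E\log\frac1M\sum_jW_j\le\frac1\beta\log\mathbb EW^\beta+\Big(\frac1\beta-1\Big)\log M.$$
Hence $\Omega\ge\Omega_\beta-2n/\beta$.

Choose $C_1$ large, assume $t\ge2C_1n^a$, and put $\beta=C_1n^a/t\le1/2$. Lemma A.3 gives $L_N(\beta t)\ge6n$. By (17) with $\eta=1/2$,
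$$\Omega(t)\ge n/\beta=tn^{1-a}/C_1.$$

**IWELBO, upper bound.** Take $q$ with the posterior mean and covariance $I$. The ratio of the posterior density to $q$ is $\exp\{(L_N-tX)/2\}$, where $X=\sum_j\lambda_jz_j^2$ with i.i.d. standard normal $z_j$. By monotonicity in the number of samples, every $M'\le M$ satisfies
$$\Omega(t)\le2\log M'+t\,\mathbb E\min_{i\le M'}X_i. \tag{18}$$

Let $1\le J\le t^{1/a}$. Call a draw *good* if $\lambda_jz_j^2\le J^{-a}$ for all $j\le J$. Since $\lambda_j\le Cj^{-a}$, a draw is good with probability at least
$$\prod_{j\le J}c(j/J)^{a/2}\ge e^{-C_2J}.$$

Take $M'=\lceil e^{2C_2J}\rceil$. Select the first good draw, or the first draw if none is good. The selection does not depend on coordinates beyond $J$, so these contribute $\sum_{j>J}\lambda_j\le CJ^{1-a}$ in expectation. The first $J$ coordinates of a good draw contribute at most $J^{1-a}$. On the event that no draw is good, their expected contribution is at most $2(1-e^{-C_2J})^{M'-1}\le CJ^{1-a}$.

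Thus (18) gives $\Omega(t)\le C(J+tJ^{1-a})$ whenever $M'\le M$. Take $J=\lfloor\min\{c\log M,t^{1/a}\}\rfloor$ with $c$ small. If this is zero, then $n$ or $t$ is bounded, and we use $\Omega(t)\le2t$ instead. In every case $\Omega(t)\le C(t^{1/a}+tn^{1-a})$.

Theorem 1(b) now gives the stated rate. It is optimal exactly when $(n^{a-1}N)^{1/(1+r)}\gtrsim t_{\rm opt}$, that is, when $n\gtrsim N^{1/(1+ar)}$. $\blacksquare$
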